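# THE EXACT GENERIC IDENTIFIABILITY THRESHOLD FOR RANK-$(1,L,L)$ TERMS IN AN ORTHOGONAL FRAME, $L\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decompositions of real or complex $I\times J\times K$ tensors into $R\le I$ terms of multilinear rank $(1,L,L)$ whose first factors are orthonormal. For every $2\le L<\min\{J,K\}$, we prove that such a decomposition is generically unique, among those with $R$ orthonormal first factors, if and only if
$$R\le\min\{JK,\;2(J-L)(K-L)\}.$$
Orthogonality therefore doubles the bound of the trisecant lemma, up to the ceiling $JK$, and there are no exceptional formats. The bound remains sufficient for unequal ranks $L_r\le L$. For unequal ranks we also give necessary conditions, which are strict forms of Landau's tournament inequalities.

*Key words and phrases.* Block term decomposition, orthogonal frame, generic uniqueness, trisecant lemma, determinantal variety.

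## 1. Introduction

### 1.1. Content of the paper

De Lathauwer's block term model [6] writes a tensor as $\sum_r a_r\otimes x_r$, where the $x_r$ are matrices of low rank. In blind source separation the $a_r$ often represent the sources. Uncorrelated sources are then modelled by orthonormal $a_r$, and one wants to know how many of them the data can determine.

Yang, Che, Liu, Kang, Peng, Xiao and Cheng [14] related the uniqueness of this model to the trisecant lemma. They also considered decompositions in an orthogonal frame. Their criterion for that case [14, Theorem 1.10] ranges over all special orthogonal matrices and gives no bound on the number of terms.

Without orthogonality, Domanov and De Lathauwer [7] proved generic uniqueness for equal ranks $L$ when $R\le\min\{I,(J-L)(K-L)\}$. For $R\le I$ this is optimal to within one term: with two more terms, the span of the $x_r$ contains a curve of matrices of rank $L$.

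The closest work that uses orthogonality concerns $L=1$. Sørensen et al. [12] studied polyadic decompositions with an orthonormal factor. Alfsen and Shultz [2] and Chen and Đoković [3] studied the related problem for separable quantum states. Over $\mathbb C$, the general theorems of [13, 10] apply for any $L$ and give uniqueness for about $(JK)^2/D-D$ terms, where $D=2L(J+K-L)-1$. This reaches $JK$ for small $L$, but gives essentially nothing once $2(J-L)(K-L)\le JK$.

In this paper we determine the exact threshold for every $L\ge2$, in all formats and over both fields.

### 1.2. Definitions

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, with the standard Euclidean or Hermitian product. Put $B=\mathbb K^J$, $C=\mathbb K^K$ and $V=B\otimes C$. The rank of $x\in V$ is its rank as a $J\times K$ matrix. In the expression $xx^*$ we regard $x$ as a column of length $JK$.

**Definition 1.1.** Let $R\le I$ and $1\le L_r<\min\{J,K\}$. A *decomposition in an orthogonal frame* is an expression
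$$\mathcal X=\sum_{r=1}^R a_r\otimes x_r,\qquad a_1,\dots,a_R\in\mathbb K^I\text{ orthonormal},\quad \operatorname{rank}x_r\le L_r. \tag{1.1}$$
It is *essentially unique* if every expression of $\mathcal X$ of this form has the same terms up to order.

**Definition 1.2.** The decomposition is *generically unique* if it is essentially unique for almost all frames and almost all matrices $x_r$ of rank $L_r$. It is *generically non-unique* if essential uniqueness fails for almost all of them.

Our proof of uniqueness rests on a linear independence statement. For $\varepsilon=\pm1$, write $x\odot v=x\otimes v+\varepsilon\, v\otimes x$. For subspaces, $E\odot F$ denotes the span of such products.

**Definition 1.3.** Fix $L$. A *flag* is a pair $(x,T)$ with
$$x=b\otimes c\ne0,\qquad T=U\otimes C+B\otimes W,\qquad b\in U,\quad c\in W,\quad \dim U=\dim W=L.$$
A *paired configuration* is a list of flags $(x_s,T_s)$, $1\le s\le N$, in which $U_1=U_2$, $W_1=W_2$, the span $E=\langle x_1,x_2\rangle$ is a plane, and either $b_1=b_2$ (*row type*) or $c_1=c_2$ (*column type*). It is *free* if, for both signs $\varepsilon$, the sum
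$$E\odot T_1+\sum_{s\ge3}x_s\odot T_s$$
is direct.

The configurations of each type are parametrized by an irreducible variety with Zariski dense real points. The summands have constant dimension, so freeness is an open condition.

### 1.3. Main results

**Theorem 1.4.** *Let $2\le L<\min\{J,K\}$ and $L_1=\dots=L_R=L$. Then (1.1) is generically unique if and only if*
$$R\le\min\{JK,\;2(J-L)(K-L)\}. \tag{1.2}$$
*Otherwise it is generically non-unique.*

This follows at once from the next two theorems, which allow unequal ranks.

**Theorem 1.5.** *Let $2\le L<\min\{J,K\}$ and $1\le L_r\le L$ for all $r$. If (1.2) holds, then (1.1) is generically unique.*

**Theorem 1.6.** *The decomposition (1.1) is generically non-unique if $R>JK$, or if some set $S$ of at least two indices satisfies*
$$\sum_{r\in S}(J-L_r)(K-L_r)\le\binom{|S|}{2}. \tag{1.3}$$

Most of the work goes into the following statement. Put
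$$\nu(J,K)=\min\{JK,\;2(J-L)(K-L)\}+1.$$

**Theorem 1.7.** *Let $2\le L<\min\{J,K\}$. A general paired configuration of either type and of size at most $\nu(J,K)$ is free.*

**Example 1.** Take $J=K=20$, $L=6$ and $I\ge R$. Without orthogonality, at most $197$ generic terms can be identified. In an orthogonal frame the exact number is $392$.

**Remark 1.** Theorem 1.4 needs $L\ge2$. For $\mathbb K=\mathbb R$, $L=1$ and $J=2$, the matrix $\sum x_rx_r^*$ lies in $S^2B\otimes S^2C$. A dimension count and Lemma 2.1 below then rule out $R>3K/2$.

**Remark 2.** By the same lemma, Theorem 1.5 has a quantum reading. Let $2\le L<\min\{J,K\}$ and assume (1.2). Then almost every mixture of $R$ pure states of Schmidt rank $L$ on $\mathbb C^J\otimes\mathbb C^K$ has no other expression as a mixture of $R$ such states.

### 1.4. Outline of the paper

Section 2 deduces Theorem 1.5 from Theorem 1.7 and proves Theorem 1.6. Section 3 proves Theorem 1.7 by adding one column at a time.

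## 2. Algebraic criteria of uniqueness

We first remove the frame, using the familiar unitary freedom of a Gram factorization [8].

**Lemma 2.1.** *Suppose that $x_1,\dots,x_R$ are linearly independent. Then (1.1) is essentially unique if and only if $G=\sum x_rx_r^*$ has, up to order, no other expression $\sum_{r=1}^R x_r'x_r'^*$ with $\operatorname{rank}x'_r\le L_r$.*

*Proof.* Let $X$ and $A$ have columns $x_r$ and $a_r$. The tensor unfolds to $M=XA^T$, and $G=XX^*=MM^*$ depends only on $\mathcal X$. A matrix $X'$ with $R$ columns satisfies $X'X'^*=G$ exactly when $X'=XQ$ with $Q$ unitary over $\mathbb K$. In that case the only solution of $X'A'^T=M$ is $A'=A\bar Q$, which has orthonormal columns. In both problems the terms agree up to order exactly when $Q$ is monomial. □

Write $x\circ v=xv^*+vx^*$ and $\mathcal M_r=\{xx^*:\operatorname{rank}x=L_r\}$. This is a real manifold. If $x$ has column space $U$ and row space $W$, its tangent space at $xx^*$ is $x\circ(U\otimes C+B\otimes W)$. Let $\mathcal M=\prod\mathcal M_r$, and let $\Phi$ be the summation map on the closure $\overline{\mathcal M}$.

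### 2.1. Proof of Theorem 1.5

*Proof.* For almost all $(x_r)$, the $x_r$ are linearly independent. We claim that they also have the following property for each $j$.

> $(*)$ There are $L$-dimensional spaces $U_r,W_r$ with $x_r\in U_r\otimes W_r$, and an element $y=b\otimes c\notin\langle x_j\rangle$ with $b$ in the column space of $x_j$ and $c\in W_j$, such that the sum $\langle x_j,y\rangle\circ T_j+\sum_{r\ne j}x_r\circ T_r$ is direct. Here $T_r=U_r\otimes C+B\otimes W_r$.

To see this, take bases $b_{rl}$ and $c_{rl}$ of $U_r$ and $W_r$ as parameters, and put
$$x_r=\sum_{l\le L_r}\lambda_{rl}\,b_{rl}\otimes c_{rl},\qquad y=b_{j1}\otimes c_{j2}.$$
Directness is a Zariski open condition on the real and imaginary parts of the parameters. For real parameters with $\lambda_{rl}=0$ when $l\ge2$, we obtain a paired configuration of row type and size $R+1$. By Theorem 1.7 it can be chosen free. For real $x$, the real and imaginary parts of $x\circ v$ are products $\odot$ of the two signs. So the sum is direct at this point, and the claim follows.

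Choose an open semialgebraic set $\mathcal M^0\subset\mathcal M$ on which these properties hold and whose complement in $\overline{\mathcal M}$ has smaller dimension. By $(*)$, the map $\Phi$ is an immersion on $\mathcal M^0$. Hence the points of $\mathcal M^0$ that map into $\Phi(\overline{\mathcal M}\setminus\mathcal M^0)$ form a null set.

We now follow the contact locus argument of [4, 5]. Suppose that generic uniqueness fails. Semialgebraic selection gives a smooth map $\psi$, from a nonempty open subset of $\mathcal M^0$ to $\mathcal M^0$, such that $\Phi\psi=\Phi$ and $\psi(z)$ is never a permutation of $z$. The differentials of $\Phi$ at $z$ and $\psi(z)$ have the same image $\Sigma$.

Fix $z$ and move along any smooth path of the form $(\lambda_1z_1,\dots,\lambda_Rz_R)$, with real $\lambda_r$ near $1$. The space $\Sigma$ stays constant. Write the image of the path under $\psi$ as $(x_rx_r^*)_r$, with $x_r$ varying smoothly.

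At a given point of the path, choose the data in $(*)$. Extend $b$ smoothly inside the column space of $x_j$, keeping $c$ fixed. Then $x_j\circ\alpha y\in\Sigma$ along the path for every $\alpha\in\mathbb K$. Differentiating gives
$$\dot x_j\circ\alpha y+x_j\circ\alpha\dot y\in\Sigma\subset\sum_r x_r\circ T_r .$$
Both $\dot x_j$ and $\dot y=\dot b\otimes c$ lie in $T_j$, so $(*)$ gives $\dot x_j\circ\alpha y\in x_j\circ T_j$. Passing to the quotient $V/\langle x_j\rangle$, we get $\dot x_j\circ\alpha y=0$ for all $\alpha$. Since $y\notin\langle x_j\rangle$, this forces $\dot x_j\in\langle x_j\rangle$.

The lines $\langle x_j\rangle$ are therefore constant. Thus $\sum\lambda_rz_r$ lies in the span of the $x_jx_j^*$ for all $\lambda$ near $(1,\dots,1)$, and so does each $z_r$. The $x_j$ are independent and $z_r$ has rank one, so $z_r$ is a multiple of some $x_jx_j^*$. Comparing the two sums shows that $\psi(z)$ is a permutation of $z$, a contradiction. Lemma 2.1 finishes the proof. □

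### 2.2. Proof of Theorem 1.6

*Proof.* If $R>JK$, choose a unit vector $\mu$ with $X\mu=0$ and put $Q=\mathrm{Id}-2\mu\mu^*$. The frame $A\bar Q\ne A$ gives the same tensor with the same $x_r$. General $x_r$ are pairwise non-proportional, so this is a different decomposition.

Now let $R\le JK$ and assume (1.3). A second frame for the partial sum over $S$ spans the same subspace as the first, so it extends to a second decomposition of $\mathcal X$. We may therefore assume $S=\{1,\dots,R\}$.

Let $\mathcal P$ be the manifold of positive semidefinite $JK\times JK$ matrices of rank $R$, and let $\kappa=\dim_{\mathbb R}\mathbb K$. Then
$$\dim\mathcal M=R+\kappa\Big(R(JK-1)-\sum_r(J-L_r)(K-L_r)\Big),$$
$$\dim\mathcal P=R+\kappa\Big(R(JK-1)-\binom R2\Big).$$
If $\Phi$ is not an immersion at a general point, its general fibres have positive dimension and we are done. Otherwise the two dimensions are equal.

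In that case we complexify. Replace $\mathcal M_r$ by $\{xx^T\}$ if $\mathbb K=\mathbb R$, and by $\{xy^*\}$ if $\mathbb K=\mathbb C$, where $x,y$ are complex of rank at most $L_r$. Summation is then dominant and generically finite onto the complex Zariski closure of $\mathcal P$. So a general $G\in\mathcal P$ has a fixed finite number $\Delta$ of unordered complex decompositions.

Taking adjoints is an involution on these decompositions. A fixed decomposition consists of self-adjoint terms and pairs $z+z^*$. Each self-adjoint term, and each pair, has at most one positive eigenvalue. Since $G$ has $R$ positive eigenvalues, there are no pairs and all terms are positive semidefinite. The fixed decompositions are thus exactly those of Lemma 2.1, and their number is congruent to $\Delta$ modulo $2$.

Choose a unit vector $y\in V$ of rank greater than every $L_r$. By compactness there is $\gamma<1$ such that $y^*Gy\le\gamma\operatorname{tr}G$ for all $G\in\Phi(\overline{\mathcal M})$. This inequality fails on the nonempty open part of $\mathcal P$ near $yy^*$. Hence $\Delta$ is even, and a general $G\in\Phi(\mathcal M)$ has at least two decompositions. □

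## 3. Proof of Theorem 1.7

We work over $\mathbb C$, fix $\varepsilon$, and put $p=J-L$ and $q=K-L$. The space $T$ of a flag has codimension $pq$.

We specialize most flags into $K-1$ columns and split the remaining problem by columns, in the spirit of the induction in [1]. An exact count is then obtained from Rado's theorem [11]. That theorem says that finitely many subspaces have linearly independent representatives if and only if any $k$ of them span a space of dimension at least $k$.

### 3.1. Two linear lemmas

**Lemma 3.1.** *Let $F_0,F_1,\dots,F_m$ be subspaces of a vector space. Suppose that*
$$f(S)=\dim\Big(F_0+\sum_{s\in S}F_s\Big)-\dim F_0$$
*depends only on $|S|$, and that $f(\{1,\dots,m\})\ge m\ell$. Choose $\ell$ general vectors in each $F_s$, $s\ge1$. Then these $m\ell$ vectors are independent modulo $F_0$.*

*Proof.* The function $f$ is submodular, hence concave in $|S|$. So $f(S)\ge\ell|S|$ for every $S$. Apply Rado's theorem modulo $F_0$ to $\ell$ copies of each $F_s$. □

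The next lemma describes a single column. Put
$$\tau(h,\delta)=p(p-h)+L^2-\delta(L-1)+\binom\delta2,$$
$$\sigma(h,\delta)=\binom{J-\delta+1}2-\binom{h-\delta+1}2-(2p-h).$$
For vectors $m_r\in B$ and a set $S$ of indices, write $B_S=\langle m_r:r\in S\rangle$.

**Lemma 3.2.** *Let $2\le L\le p$. Let $D\subset H\subset\{0,\dots,2p-1\}$ have sizes $\delta\le2p-J+1$ and $h\le p+1$. Let $0\le\theta\le\min\{2,\rho\}$, with $h\le p$ if $\theta>0$, and assume*
$$\rho+\theta(L-1)\le\tau(h,\delta),\qquad \rho+\binom\theta2\le\sigma(h,\delta). \tag{3.1}$$
*Choose the following data generally: vectors $m_r\in B$, spaces $U'_r\ni m_r$ and $U$ of dimension $L$, vectors $b_1,\dots,b_\theta\in U$, and vectors $b_{\theta+1},\dots,b_\rho\in B$. Consider a relation in $B\otimes B$,*
$$\sum_{r}m_r\otimes u'_r+\sum_{r\in D}m_r\odot\beta_r+\sum_{s=1}^{\rho}u_s\otimes b_s=0, \tag{3.2}$$
*in which $u'_r\in U'_r$ unless $r\in H\setminus D$, $u_s\in U$ for $s\le\theta$, and $u_s\in\langle b_s\rangle$ for $s>\theta$.*

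*Then all $u_s$ vanish, and $u'_r=0$ for $r\notin D$. For $r\in D$ we have $u'_r\in\langle m_r\rangle$ and $\beta_r\in B_D$.*

*Proof.* First assume in addition that $u'_r\in\langle m_r\rangle$ for all $r\notin H$. The terms with $r\in H$ lie in $Y=B_H\otimes B+B\otimes B_D$.

If $\theta>0$, then $U\cap B_H=0$. Projecting (3.2) to $(B/B_H)^{\otimes2}$ shows that $\sum_{s\le\theta}u_s\otimes b_s$ is symmetric, so it lies in $S^2\langle b_1,\dots,b_\theta\rangle$. This space injects modulo $Y$.

The image of $S^2B$ modulo $Y$ is $S^2(B/B_D)/S^2(B_H/B_D)$, which has dimension $\sigma+2p-h$. Squares span $S^2B$. By the second inequality in (3.1), the space $S^2\langle b_1,\dots,b_\theta\rangle$ and the squares of the general vectors $m_r$ ($r\notin H$) and $b_s$ ($s>\theta$) are therefore independent modulo $Y$. Hence all $u_s$ vanish, and $u'_r=0$ for $r\notin H$.

In what remains of (3.2), reduction of the first factor modulo $B_H$ gives $\beta_r\in B_H$. Reduction of the second factor then gives $u'_r\in B_H$. For $r\in D$ we have $U'_r\cap B_H=\langle m_r\rangle$, because $h\le p+1$. The coefficients of $m_r\otimes m_{r'}$ with $r\in D$ and $r'\in H\setminus D$ now give $\beta_r\in B_D$. It follows that $u'_{r'}=0$ for $r'\in H\setminus D$. This proves the conclusion under the additional assumption.

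To remove that assumption, let $F_0$ be the space of all left sides of (3.2) that satisfy it. Counting the terms,
$$\dim F_0\le (h-\delta)J+\delta(L+J-1)-\binom\delta2+(2p-h)+\rho+\theta(L-1).$$
The first inequality in (3.1) thus gives $J^2-\dim F_0\ge(2p-h)(L-1)$.

For $r\notin H$ consider the space $m_r\otimes B$. The sum of $F_0$ and these spaces contains $B'\otimes B$, where $B'=\langle m_r:r\notin D\rangle$ has codimension at most one. If $B'\ne B$, pick $r\in D$. Then $m_r\odot B'$ and $m_r\otimes m_r$ supply a complement to $B'\otimes B$. So the sum is all of $B\otimes B$.

The indices $r\notin H$ play symmetric roles, and their spaces $U'_r$ do not enter $F_0$. Lemma 3.1 therefore applies with $\ell=L-1$. It shows that, for general $U'_r$, every relation (3.2) satisfies the additional assumption. □

### 3.2. Adding a column

Write $C=C_0\oplus\langle e\rangle$ and $V_0=B\otimes C_0$. Abbreviate $u\otimes e$ to $ue$. A flag $(x_s,T^0_s)$ in $V_0$ is also a flag in $V$, with $T_s=T_s^0\oplus U_se$. We call such flags *old*. We write *new* flags as $(y_r,T'_r)$, with $y_r=m_r\otimes(e+w_r)$, $w_r\in C_0$, and subspaces $U'_r,W'_r$.

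**Lemma 3.3.** *Let $2\le L\le p\le q$. Take a general paired configuration of size $N=\nu(J,K-1)$ in $V_0$, of row type if $p=q$. Take also $2p$ general new flags. Then the following sum is direct:*
$$V_0\odot V_0+\sum_{r=0}^{2p-1}y_r\odot T'_r+E\odot U_1e+\sum_{s\ge3}\langle x_s\odot b_se\rangle .$$

*Proof.* It suffices to find one configuration for which the sum is direct. Let $e_1,\dots,e_{K-1}$ be a basis of $C_0$, whose indices we call columns. Put $z=p-L=2p-J$.

*Step 1: placing the new flags.* Deal out the columns $1,\dots,J-1$ cyclically. Give $L$ consecutive columns to each of $r=1,\dots,2p-1$, and then $L-1$ to $r=0$. Let $H_k$ be the set of indices that receive column $k$. The sizes $h_k=|H_k|$ differ by at most one, and the numbers $g_k=p-h_k$ satisfy
$$\sum_{k<J}g_k=p(z-1)+1.$$

Each column $k<J$ is dealt to between $L$ and $2L$ of the indices $r\ge1$. Giving each of these incidences weight $1/L$ yields a fractional assignment with column loads in $[1,2]$. By integrality of network flows, each $r\ge1$ can choose a *home* $k(r)$ among its columns so that every column $k<J$ is chosen once or twice. Let $D_k$ be the set of indices with home $k$, and let $\delta_k=|D_k|$. Exactly $z$ columns have $\delta_k=2$. For $k\ge J$ put $H_k=D_k=\emptyset$.

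When $(L,p)=(2,3)$ we use a specific assignment instead. The pairs (home, other column) for $r=1,\dots,5$ are $(1,2),(2,1),(3,1),(4,2),(4,3)$, and $r=0$ receives column $4$.

Set $w_0=0$ and $w_r=\lambda_re_{k(r)}$, with distinct nonzero $\lambda_r$. Let $W''_r$ be spanned by the $L-1$ vectors $e_k$ with $r\in H_k\setminus D_k$, and set $W'_r=\langle e+w_r\rangle+W''_r$.

*Step 2: placing the old flags.* We take each $c_s$ to be some $e_k$. Suppose column $k$ receives $\rho_k$ old flags, of which $\theta_k$ belong to the pair. We show that the hypotheses of Lemma 3.2 can be met in every column. The bounds $\delta_k\le z+1$ and $h_k\le p+1$ follow from Step 1.

A column $k\ge J$ can hold $2p$ flags, even with $\theta_k=2$, since
$$\tau(0,0)=p^2+L^2\ge2p+2(L-1),\qquad \sigma(0,0)\ge\binom{p+3}2-2p\ge2p+1.$$
A pair of column type goes into such a column, which exists because $p<q$ in that case. Moreover $N\le N_0+2p(K-J)$, where
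$$N_0=\min\{J(J-1),\,2p(p-1)\}+1.$$
It is therefore enough to show that the first $J-1$ columns can hold $N_0$ flags, with $\theta_k=1$ allowed in two of them. We use that $\sigma(h,\delta)$ is nonincreasing in $h$ for $h\ge\delta$.

(a) *$z=0$.* All $\delta_k$ equal $1$. There are $L$ columns with $g_k=0$, where $\tau=L^2-L+1$ and $\sigma=\frac32L(L-1)$. There are $L-1$ columns with $g_k=-1$, where $\tau=(L-1)^2$ and $\sigma=\frac12(3L-2)(L-1)$. In both cases $\tau\le\sigma$. Take $\rho_k=\tau$, lowered by $L-1$ in two columns with $g_k=0$. The total is $2L(L-1)^2+1\ge N_0$.

(b) *$z\ge1$ and $L\ge3$.* All $g_k$ are nonnegative. We have
$$\sigma\ge\sigma(p,\delta_k)=p(L-1)+\tfrac12L(L-2\delta_k+1)\ge2p\ge J+1,$$
$$\tau-(L-1)\ge pg_k+L^2-3L+4\ge pg_k+L+1.$$
If all $g_k\ge1$, take $\rho_k=J+1$, for a total of $J^2-1\ge N_0$. Otherwise all $g_k\in\{0,1\}$, and we take $\rho_k=pg_k+L+1$. The total is then $p^2(z-1)+p+(L+1)(J-1)$. This equals $2p^2-p$ for $z=1$, equals $3p^2-4p+3$ for $z=2$, and exceeds $2p^2$ for $z\ge3$. Each value is at least $2p(p-1)+1$.

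(c) *$L=2$ and $p\ge6$.* Here $h_k\le4$, so $\tau\ge2p+3$ and $\sigma\ge\binom{p-1}2\ge p+3$. Take $\rho_k=p+3=J+1$.

(d) *$L=2$ and $3\le p\le5$.* Use the following table, in which the columns with $\delta_k=2$ come last. In each row the last two columns allow $\theta_k=1$.

| $p$ | lower bounds for $\tau$ | lower bounds for $\sigma$ | $\rho_k$ | $N_0$ |
|---|---|---|---|---|
| 3 | 3, 3, 6, 3 | 4, 4, 5, 2 | 3, 3, 5, 2 | 13 |
| 4 | 7, 7, 7, 7, 7 | 7, 7, 7, 4, 4 | 7, 7, 7, 4, 4 | 25 |
| 5 | 8, 8, 8, 8, 8, 8 | 9, 9, 9, 6, 6, 6 | 8, 8, 8, 6, 6, 6 | 41 |

*Step 3: the relations.* Choose all data in $B$ generally. Suppose that
$$\sum_ry_r\odot v_r+\sum_su_se\odot x_s\in V_0\odot V_0,$$
where $v_r\in T'_r$, $u_1,u_2\in U_1$, and $u_s\in\langle b_s\rangle$ for $s\ge3$. Write
$$v_r=\beta_r\otimes(e+w_r)+\sum_ku'_{rk}\otimes e_k,$$
with $u'_{rk}\in U'_r$ unless $r\in H_k\setminus D_k$. The components in $Be\otimes Be$ and $Be\otimes Be_k$ give
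$$\sum_rm_r\odot\beta_r=0, \tag{3.3}$$
$$\sum_rm_r\otimes u'_{rk}+\sum_{r\in D_k}\lambda_r\,m_r\odot\beta_r+\sum_{s:\,c_s=e_k}u_s\otimes b_s=0. \tag{3.4}$$

By Lemma 3.2 all $u_s$ vanish, and $u'_{rk}=0$ unless $k$ is the home of $r$. For $r\ge1$ we may write $\beta_r=\gamma_rm_r+\alpha_rm_{r'}$, where $r'$ is the other index with the same home. The second term is absent if there is no such index. For each such pair, (3.4) gives $\lambda_r\alpha_r+\varepsilon\lambda_{r'}\alpha_{r'}=0$.

Passing from $B$ to $B/\langle m_0\rangle$ turns (3.3) into
$$\sum_{r\ge1}(1+\varepsilon)\gamma_r\,m_r\otimes m_r+\sum_{\text{pairs}}(\alpha_r+\varepsilon\alpha_{r'})\,m_r\odot m_{r'}=0.$$
The tensors appearing here are independent for general $m_r$. To check this, take a basis $f_1,\dots,f_{J-1}$ of $B/\langle m_0\rangle$ and number the columns with $\delta_k=2$ first. Use $f_k$ for one member of $D_k$. For $k\le z$, use $f_{k+1}+f_{J-1}$ for the other. Since $z\le J-4$, the monomial $f_k\odot f_{k+1}$ occurs only in the $k$-th mixed product, and the squares are visibly independent.

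Thus $(1+\varepsilon)\gamma_r=0$ and $\alpha_r+\varepsilon\alpha_{r'}=0$. As $\lambda_r\ne\lambda_{r'}$, all $\alpha_r$ vanish. Hence $m_r\odot\beta_r=0$ for $r\ge1$, and by (3.3) also for $r=0$. Now (3.4) gives $u'_{rk}=0$ for all $r$ and $k$. So every $y_r\odot v_r$ is zero. □

### 3.3. The induction

*Proof of Theorem 1.7.* It suffices to treat size $\nu(J,K)$. We use induction on $p+q+L$. Transposition exchanges $p$ with $q$ and exchanges the two types. So we may assume that $p\le q$, and that the pair has row type if $p=q$.

**Case 1: $p=1$.** The size is $2q+1\le JK$. When the $x_s$ are independent, a relation $\sum x_s\odot v_s=0$ means that
$$v_s=\sum_{s'}\Omega_{ss'}x_{s'},\qquad \Omega_{s's}=-\varepsilon\,\Omega_{ss'}.$$
If $q=1$, then $x_3\notin T_1$ forces $\Omega_{13}=\Omega_{23}=0$, and the configuration is free.

For $q\ge2$, take $2q-1$ general old flags and two general new flags, indexed by $r$ and $r'$. By induction it suffices to show that all off-diagonal entries of $\Omega$ involving $r$ or $r'$ vanish. These entries satisfy the linear conditions
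$$v_r\in T'_r,\qquad v_{r'}\in T'_{r'},\qquad \Omega_{sr}m_r+\Omega_{sr'}m_{r'}\in U_s\quad(s\text{ old}).$$
Having only the zero solution is an open property, so we may specialize. We *attach* an old flag $s$ to $r$ by taking $U_s$ to be a general hyperplane through $b_s$ and $m_r$. This forces $\Omega_{sr'}=0$. Note that $V/T'_r\cong C/W'_r$ has dimension $q$, and likewise for $r'$.

For row type, attach $q-1$ unpaired flags to $r$, and the other $q$ old flags to $r'$. The condition on $v_r$ involves $q-1$ old vectors and $y_{r'}$, which are independent modulo $T'_r$. The condition on $v_{r'}$ then involves $q$ independent old vectors. So all the entries vanish.

For column type, attach $q-2$ unpaired flags to $r$ and $q-1$ to $r'$, and leave $U_1$ general. Then $(\Omega_{ir},\Omega_{ir'})=\alpha_i(\mu,\mu')$ for $i=1,2$, with fixed nonzero $\mu,\mu'$. Put $u=\alpha_1b_1+\alpha_2b_2$. Taken in turn, the conditions on $v_r$ and $v_{r'}$ each involve $q$ independent second factors. They force the other entries to vanish and give $u\in U'_r\cap U'_{r'}$. Two general hyperplanes meet $\langle b_1,b_2\rangle$ in no common nonzero vector, so $u=0$.

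**Case 2: $2\le p<L$.** The size is $2pq+1\le(J-1)(K-1)$. By induction there is a free configuration of this size for $(J-1,K-1,L-1)$, and we may take its $x_s$ independent. Adjoin one basis vector $b$ to $B$ and to all $U_s$, and one basis vector $c$ to $C$ and to all $W_s$. This adds the same complement $V_1=b\otimes C+B\otimes c$ to each $T_s$. The spaces $x_s\odot V_1$ are independent of each other and of the previous summands. So the configuration stays free.

**Case 3: $2\le L\le p$.** Put $N=\nu(J,K-1)$ and $t=\nu(J,K)-N$. Since $J\le2p$, we have $J\le t\le2p$. Take a general old configuration of size $N$, which is free by induction, and $t$ general new flags. Let
$$\Pi_0=\langle x_1,\dots,x_N\rangle,\qquad \Pi=\Pi_0+\langle y_1,\dots,y_t\rangle.$$
These spaces have dimensions $\min\{N,\dim V_0\}$ and $\min\{N+t,\dim V\}$. By Lemma 3.3 the sum
$$F_0=\Pi_0\odot V_0+\sum_{r=1}^ty_r\odot T'_r+E\odot U_1e+\sum_{s\ge3}\langle x_s\odot b_se\rangle$$
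is direct. Put $F_s=x_s\odot Be$ for $s\ge3$, and $F=F_0+\sum_{s\ge3}F_s$.

We claim that $F=\Pi\odot V$. Clearly $\Pi'\odot V\subset F\subset\Pi\odot V$, where $\Pi'=\langle x_3,\dots,x_N\rangle$. Also $V_0$ maps onto each $V/T'_r$. If $q\ge3$, then $N-2\ge pq$. Hence $T'_r+\Pi'=V$, and $y_r\odot V\subset F$ for all $r$.

If $q=2$, then $p=L=2$, $N=5$ and $t=4$, and each $P_r=T'_r+\Pi'$ is a hyperplane with $y_r\odot P_r\subset F$. By semicontinuity of $\dim F$, we may prove the claim with $U'_1=\langle m_1,m_2\rangle$. Then $y_1\odot y_2\in F$. Since $y_1\notin P_2$, we get $y_2\odot V\subset F$. Since $y_2\notin P_3\cup P_4$ and $y_3\notin P_1$, the same follows for $y_3$, $y_4$ and $y_1$.

In both cases $t\ge J$ gives $V=V_0+\langle y_1,\dots,y_t\rangle$. So $E\odot V\subset F$ as well, which proves the claim.

Next we count dimensions. Let $d_0$ and $d=d_0+L$ be the dimensions of $x\odot T$ for a flag in $V_0$ and in $V$. Direct calculation gives
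$$\dim(\Pi\odot V)-\nu(J,K)\,d=\tfrac12\,\nu(J,K)\max\{2pq-JK,\,0\}+\eta,$$
where $\eta=1$ if $\varepsilon=-1$ and $2pq\ge JK$, and $\eta=0$ otherwise. The same formula with $K-1$ in place of $K$ computes $\dim(\Pi_0\odot V_0)-Nd_0$. The right side is nondecreasing in $K$, because $2p\ge J$. Therefore
$$\dim F\ge\dim(\Pi_0\odot V_0)+td+NL=\dim F_0+(N-2)(L-1).$$

The indices $s\ge3$ play symmetric roles, and their spaces $U_s$ do not enter $F_0$. Each such $U_s$ is spanned by $b_s$ and $L-1$ general vectors. Lemma 3.1 now shows that
$$\Pi_0\odot V_0+\sum_ry_r\odot T'_r+E\odot U_1e+\sum_{s\ge3}x_s\odot U_se$$
is direct. The first summand contains the direct sum $E\odot T^0_1+\sum_{s\ge3}x_s\odot T_s^0$. Since $T_s=T^0_s\oplus U_se$, the old and new flags together form a free configuration of size $\nu(J,K)$. □

## 4. Conclusion

For equal ranks $L\ge2$, generic identifiability in an orthogonal frame is decided by the single inequality (1.2), over both $\mathbb R$ and $\mathbb C$.

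For unequal ranks with maximum $L\ge2$, the answer is also complete when $2(J-L)(K-L)\ge JK$: generic uniqueness then holds exactly for $R\le JK$. In the other formats a gap remains between Theorems 1.5 and 1.6. The failure of (1.3) for every $S$ is the strict form of Landau's inequalities for tournament scores [9]. Whether these inequalities, together with $R\le JK$, are sufficient when all $L_r\ge2$ is not settled here.
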